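# SHARP INTEGRAL TESTS FOR THE STABILITY OF MINIMUM POINTS ALONG REGULAR HOMOTOPIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider homotopies $(f_\lambda)$ of lower semicontinuous functions on complete metric spaces which are of class $C^2$ in $\lambda$, vary continuously in the Lipschitz norm on bounded sets, and satisfy a Palais-Smale type condition on the strong slope. Let $\omega$ be continuous, nondecreasing, and positive on $]0,+\infty[$. We prove that the bound $\partial_\lambda^2f_\lambda\le\omega(1+|f_\lambda|)$ guarantees the stability of global minima if and only if $\int(s\omega(s))^{-1/2}ds$ diverges at infinity. The bound $\partial_\lambda^2f_\lambda\le\omega(|f_\lambda|)$ guarantees the stability of an isolated local minimum at level $0$ if and only if the same integral diverges at $0$. The counterexamples are locally Lipschitz functions in the plane. We also show that the stability theorems stated by Corvellec and Motreanu [5], which involve no such bound, fail even for homotopies that are quadratic in $\lambda$.

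**Key words:** *variational principle, strong slope, potential well, stability, Keller-Osserman condition*

**Mathematics Subject Classification:** *58E30, 49J52, 49K40*

## 1 Introduction

Bobylev's deformation principle [1, 9] says that, under suitable compactness assumptions, a minimum point remains a minimum point along a homotopy that keeps it apart from the other critical points. It was extended to Lipschitz problems (see [9, 14]), and Ioffe and Schwartzman [11] proved local and global versions for continuous functions on complete metric spaces. Their work and its sequels [3, 4] use deformations, and hence assumptions on the weak slope.

Corvellec and Motreanu [5] proposed to treat global minima by Ekeland's principle alone, which would cover lower semicontinuous functions and involve only the strong slope $|\nabla f|$. Their main assumptions on the functions $f_\lambda$ and on sets $C_\lambda\subset X$, $\lambda\in[0,1[$, are:

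(p.1) $\bigcup_{\lambda\le T}C_\lambda$ is bounded for every $T<1$;

(p.2) $\inf_{[f_\lambda\le b]\setminus C_\lambda}|\nabla f_\lambda|>0$ for every $\lambda\in[0,1[$ and every $b\in\mathbb R$.

Assuming also a mild continuity in $\lambda$ and the local boundedness of $\inf_{C_\lambda}f_\lambda$, [5, Theorem 4.1] asserts that the equality $\inf_Xf_\lambda=\inf_{C_\lambda}f_\lambda$ passes from $\lambda=0$ to every $\lambda$. A further assumption is needed, however. On $\mathbb R$, the functions

$$f_\lambda(x):=|x|-e^{|x|}\max\{\lambda|x|-1,0\}\tag{1.1}$$

are jointly continuous and have strong slope at least $1$ outside $C_\lambda:=\{0\}$, but only $f_0$ is bounded below. (In the openness part of the proof in [5], how large the index $h$ must be depends on the point $x$.)

In this note we determine how far the approach of [5] can be carried for *regular* homotopies: those which are $C^2$ in $\lambda$ and vary continuously in the Lipschitz norm on bounded sets. The function $f_0$ is only required to be lower semicontinuous. For $\omega$ continuous, nondecreasing, and positive on $]0,+\infty[$, consider the conditions

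$$\text{(KO)}\quad\int_1^{+\infty}\frac{ds}{\sqrt{s\,\omega(s)}}=+\infty,\qquad\qquad\text{(V)}\quad\int_0^1\frac{ds}{\sqrt{s\,\omega(s)}}=+\infty .$$

Under (p.1) and (p.2), the bound $\partial^2_\lambda f_\lambda\le\omega(1+|f_\lambda|)$ ensures the stability of global minima exactly when (KO) holds. For local minima, the corresponding test is (V). Thus affine regular homotopies need no growth restriction, while quadratic ones do.

The two tests are equivalent forms of the condition of Keller [12] and Osserman [13] excluding blow-up for $v''=\omega(v)$, and of the condition in Vázquez's strong maximum principle [16]. They appear because the *depth of the potential well* of $f_\lambda$ is, as a function of $\lambda$, a supersolution of an equation of this type. We define the depth through separating sets, as is customary in mountain pass theory [10], and use test functions as for viscosity solutions [6]. Studying a minimax level as a function of a parameter is familiar from Struwe's work [15]. The second order inequality for the depth, and its optimality, appear to be new.

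Section 2 establishes this inequality from Ekeland's principle. Section 3 constructs the planar examples. The main results are in Section 4.

## 2 Ekeland's Principle and the Depth of a Potential Well

In what follows, $(X,d)$ is a complete metric space, $B_\rho(C)$ and $\bar B_\rho(C)$ are the open and closed $\rho$-neighborhoods of $C\subset X$, and $\partial U$ is the topological boundary of $U$. We agree that $\inf\emptyset=+\infty$. For $\varphi:X\to\mathbb R\cup\{+\infty\}$ we write $[\varphi\le b]:=\{x:\varphi(x)\le b\}$. The *strong slope* [7] at $x\in\operatorname{dom}\varphi$ is $0$ if $x$ is a local minimum point, and otherwise

$$|\nabla\varphi|(x):=\limsup_{y\to x}\frac{\varphi(x)-\varphi(y)}{d(x,y)} .$$

It is $+\infty$ outside $\operatorname{dom}\varphi$. Adding a function that is $\sigma$-Lipschitz near $x$ changes it by at most $\sigma$.

For $g:X\to\mathbb R$ and $B\subset X$, let $\|g\|_B$ be the sum of $\sup_B|g|$ and the Lipschitz constant of $g$ on $B$. A *regular homotopy* is a family $f_\lambda=f_0+g_\lambda$, $\lambda\in[0,1[$, where $f_0:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g_\lambda:X\to\mathbb R$, $g_0=0$, and:

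(h.1) For every nonempty bounded $B$ and every $\mu$, $\|g_\mu\|_B$ is finite and $\|g_\lambda-g_\mu\|_B\to0$ as $\lambda\to\mu$;

(h.2) For every $x$, the function $\lambda\mapsto g_\lambda(x)$ is of class $C^2$.

We denote its second derivative by $\ddot f_\lambda(x)$. A regular homotopy satisfies the continuity assumptions (f.1) and (f.2) of [5], since $g_\lambda\to g_\mu$ uniformly on bounded sets.

We call *piece* of $[\varphi\le b]$ a subset which is both relatively open and relatively closed. If $U$ is open and $\varphi>b$ on $\partial U$, then $U\cap[\varphi\le b]$ is a piece.

**Lemma 2.1.** *Let $\varphi$ be lower semicontinuous, and bounded below on a piece $A$ of $[\varphi\le b]$. For every $x\in A$ and $\sigma>0$ there is $z\in A$ with*

$$\varphi(z)+\sigma d(z,x)\le\varphi(x)\qquad\text{and}\qquad|\nabla\varphi|(z)\le\sigma .$$

*Proof.* Ekeland's principle [8] in the complete space $A$ gives $z\in A$ satisfying the first inequality, and such that $\varphi(z)\le\varphi(y)+\sigma d(y,z)$ for all $y\in A$. If $y\notin A$ is close to $z$, then $\varphi(y)>b\ge\varphi(z)$. $\square$

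For the next two results we fix a regular homotopy, a number $T\in\,]0,1[$, an open set $\Omega$ on which $f_0$ is bounded below, and a nonempty closed bounded set $D\subset\Omega$. We assume that

$$\inf_{(\Omega\setminus D)\cap[f_\lambda\le b]}|\nabla f_\lambda|>0\qquad\text{for all }\lambda\in[0,T],\ b\in\mathbb R.\tag{2.1}$$

Let $\mathcal U$ be the (nonempty) family of bounded open sets $U$ with $D\subset U$ and $\overline U\subset\Omega$. The *depth* of the well around $D$ is

$$v(\lambda):=\sup_{U\in\mathcal U}\ \inf_{\partial U}f_\lambda,\qquad\lambda\in[0,T].$$

By (h.1), each infimum is either continuous in $\lambda$ or identically $+\infty$. Hence $v$ is lower semicontinuous. Again by (h.1), we can fix $m>0$ such that, for some $U_0\in\mathcal U$,

$$f_\lambda\ge-m\quad\text{on }\overline{U_0}\qquad\text{for all }\lambda\in[0,T].\tag{2.2}$$

In particular, $v\ge-m$. The key fact is that nearby functions of the homotopy have a common, almost optimal, separating set.

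**Lemma 2.2.** *Let $\mu\in\,]0,T[$ with $v(\mu)<+\infty$, and set $M:=v(\mu)+1$. Let $\sigma>0$ satisfy*

$$|\nabla f_\mu|>2\sigma\quad\text{on }(\Omega\setminus D)\cap[f_\mu\le M+1],\tag{2.3}$$

*and set $R:=1+(M+m)/\sigma$. Then $\mu$ has a neighborhood $J$ with the following property. If $\lambda_i\in J$, $b_i\le M$ and $b_i<v(\lambda_i)$ for $i=1,2$, there is $U\in\mathcal U$ with $\overline U\subset B_R(D)$ and*

$$f_{\lambda_1}>b_1,\quad f_{\lambda_2}>b_2\qquad\text{on }\partial U.$$

*Proof.* Choose $J\subset\,]0,T[$ so that $\|g_\lambda-g_\mu\|_{B_{2R}(D)}\le\min\{\sigma,1\}$ for $\lambda\in J$. Set $S_i:=[f_{\lambda_i}\le b_i]$, and choose $U_i\in\mathcal U$ with $S_i\cap\partial U_i=\emptyset$. Then $A_i:=S_i\cap U_i$ is a piece of $S_i$, on which $f_{\lambda_i}$ is bounded below.

We first arrange that $U_i\subset B_R(D)$. Let $x\in A_i$. By (2.1), Lemma 2.1 applied with a sufficiently small constant gives $z\in D$ with $f_{\lambda_i}(z)\le f_{\lambda_i}(x)$. Thus $f_{\lambda_i}\ge-m$ on $A_i$. Suppose that some $x\in A_i$ has $d(x,D)=R$. Lemma 2.1, now with the constant $\sigma$, gives $z\in A_i$ with

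$$d(z,x)\le(M+m)/\sigma=R-1,\qquad|\nabla f_{\lambda_i}|(z)\le\sigma .$$

Then $z\in\Omega\cap B_{2R}(D)\setminus D$, so that $f_\mu(z)\le M+1$ and $|\nabla f_\mu|(z)\le2\sigma$. This contradicts (2.3). The boundary of $U_i\cap B_R(D)$ therefore misses $S_i$. We replace $U_i$ by this set, and change $A_i$ accordingly.

Next, let $\varphi:=\max\{f_{\lambda_1}-b_1,f_{\lambda_2}-b_2\}$. This is the sum of $f_\mu$ and a function which is $\sigma$-Lipschitz on $B_{2R}(D)$. The set $[\varphi\le0]=S_1\cap S_2$ misses $\partial U_1\cup\partial U_2$, so $S_1\cap S_2\cap(U_1\setminus U_2)$ is a piece of it, contained in $\Omega\cap B_R(D)\setminus D$. If this piece were nonempty, Lemma 2.1 would give a point $z$ in it with $|\nabla f_\mu|(z)\le2\sigma$ and $f_\mu(z)\le M+1$, again contradicting (2.3). So it is empty, and the same holds with the indices exchanged.

It follows that the closed sets

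$$Y:=D\cup A_1\cup A_2,\qquad Z:=(S_1\setminus U_1)\cup(S_2\setminus U_2)\cup\big(X\setminus(U_1\cup U_2)\big)$$

are disjoint. Choose an open set $U$ with $Y\subset U$ and $\overline U\cap Z=\emptyset$. Then $\overline U\subset U_1\cup U_2$, so $U\in\mathcal U$ and $\overline U\subset B_R(D)$. Finally, $\partial U$ misses $Y\cup Z$, which contains $S_1\cup S_2$. $\square$

**Proposition 2.3.** *Let $\mu$ and $R$ be as in Lemma 2.2. Let $\ell$ be a $C^2$ function such that $v-\ell$ has a local minimum at $\mu$. Then there are $\lambda_n\to\mu$ and $x_n\in\Omega\cap B_R(D)\cap\operatorname{dom}f_0$ such that*

$$f_{\lambda_n}(x_n)\to v(\mu)\qquad\text{and}\qquad\ell''(\mu)\le\liminf_{n\to\infty}\ddot f_{\lambda_n}(x_n).$$

*Proof.* We may assume that $\ell(\mu)=v(\mu)$, so that $\ell\le v$ near $\mu$. For small $h>0$, apply Lemma 2.2 with the parameters $\mu\pm h$ and the levels $\ell(\mu\pm h)-h^3$. The resulting set $U$ satisfies $\inf_{\partial U}f_\mu\le v(\mu)$. Hence there is $x_h\in\partial U$ with

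$$f_\mu(x_h)<\ell(\mu)+h^3,\qquad f_{\mu\pm h}(x_h)>\ell(\mu\pm h)-h^3.\tag{2.4}$$

Consequently,

$$f_{\mu+h}(x_h)+f_{\mu-h}(x_h)-2f_\mu(x_h)\ge h^2\ell''(\mu)+o(h^2).\tag{2.5}$$

The left-hand side equals $h^2\ddot f_{\lambda_h}(x_h)$ for some $\lambda_h\in[\mu-h,\mu+h]$. Since the points $x_h$ stay in $B_R(D)$, (2.4) and (h.1) give $f_{\lambda_h}(x_h)\to v(\mu)$ as $h\to0$. $\square$

We shall combine this with an elementary comparison argument.

**Lemma 2.4.** *Let $u:[0,T]\to[0,+\infty]$ be lower semicontinuous, and let $\theta:[0,+\infty[\,\to\,]0,+\infty[$ be continuous and nondecreasing. Assume that $\ell''(\mu)\le\theta(u(\mu))$ whenever $\ell$ is $C^2$ and $u-\ell$ has a finite local minimum at $\mu\in\,]0,T[$. If $N>0$ and*

$$\int_0^{u(0)}\frac{ds}{\sqrt{N^2+4s\,\theta(s)}}>T,\tag{2.6}$$

*then $u(\lambda)\ge N(T-\lambda)$ for all $\lambda\in[0,T]$.*

*Proof.* Set $G(y):=\int_0^y\big(N^2+4\int_0^s\theta\big)^{-1/2}ds$. By (2.6), $G(u(0))>T$. Thus $\ell(\lambda):=G^{-1}(T-\lambda)$ is a $C^2$ function on $[0,T]$, and

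$$\ell(0)<u(0),\qquad\ell(T)=0,\qquad\ell'\le-N,\qquad\ell''=2\theta(\ell).$$

If the minimum of $u-\ell$ were negative, it would be attained at some $\mu\in\,]0,T[$. This would give $2\theta(\ell(\mu))\le\theta(u(\mu))\le\theta(\ell(\mu))$, which is impossible. Hence $u(\lambda)\ge\ell(\lambda)\ge N(T-\lambda)$. $\square$

## 3 A Family of Examples in the Plane

From now on, $\omega:[0,+\infty[\,\to[0,+\infty[$ is continuous and nondecreasing, with $\omega(s)>0$ for $s>0$.

Let $a:=1/100$ and $q_1(t):=(t^2-a^2)/3$. Fix also an even convex $C^2$ function $q_2$ which equals $q_1$ on $[-\frac12,\frac12]$ and satisfies $q_2'=1$ on $[\frac34,+\infty[$. Let $q$ be either of these functions, and let $K$ be a common upper bound for $q_1''$ and $q_2''$. We have

$$1-t+q(t)\ge\tfrac15\qquad\text{for all }t\in\mathbb R.\tag{3.1}$$

Indeed, the minimum is $\frac14-\frac{a^2}3$ for $q_1$, and $\frac14+q_2(\frac34)$ for $q_2$.

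Define $F(t,\tau)$ on $\mathbb R\times[0,2]$ to be affine in $\tau$ on $[0,1]$ and on $[1,2]$, with

$$F(t,0):=1-t,\qquad F(t,1):=1-t+q(t),\qquad F(t,2):=\tfrac18 .$$

By (3.1),

$$F(t,\tau)\ge\tfrac18\qquad\text{whenever }t\le\tfrac34.\tag{3.2}$$

Let $p>0$ and $\gamma$ be $C^1$ functions on $]0,+\infty[$ such that

$$\kappa(r):=\frac{rp'(r)}{p(r)}\ge\frac34,\qquad\gamma'(r)=-\frac1{p(r)}.\tag{3.3}$$

For $x=(r\cos\vartheta,r\sin\vartheta)$ with $r>0$ and $|\vartheta|\le\pi$, we set

$$\tau:=\frac{2|\vartheta|}\pi,\qquad t:=\frac{p(r)}r\,(\lambda-\gamma(r)),\qquad e_\lambda(x):=rF(t,\tau),$$

and we put $e_\lambda(0):=0$. Since $r\partial_rt=1-t+\kappa t$, the radial and angular components of the gradient of $e_\lambda$ in each quadrant are

$$\partial_re_\lambda=F+(1-t+\kappa t)F_t\qquad\text{and}\qquad\pm\tfrac2\pi F_\tau.\tag{3.4}$$

Moreover,

$$0\le\ddot e_\lambda(x)=\min\{\tau,2-\tau\}\,q''(t)\frac{p(r)^2}r\le K\frac{p(r)^2}r.\tag{3.5}$$

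If $q=q_2$, then (3.2) also shows that

$$\ddot e_\lambda(x)\ne0\implies e_\lambda(x)\ge r/8.\tag{3.6}$$

**Lemma 3.1.** *For every $\lambda$ and every $x\ne0$, the function $e_\lambda$ decreases at rate at least $\sigma_0:=a^2/(2\pi)$ in some direction along the ray or the circle through $x$. In particular, $|\nabla e_\lambda|(x)\ge\sigma_0$.*

*Proof.* If $\tau=2$, then $e_\lambda=r/8$ along the ray. If $1\le\tau<2$, we increase $\tau$, since $F_\tau\le\frac18-\frac15$ on $[1,2]$.

Assume that $0\le\tau<1$. Then $F_\tau=q(t)$, and

$$\partial_re_\lambda=-\kappa t+\tau\big[q(t)+(1-t+\kappa t)\,q'(t)\big].$$

If $|t|\le a/2$, then $q(t)\le-a^2/4$, and we increase $\tau$. If $|t|\ge2a$ and $\tau>0$, then $q(t)\ge a^2$, and we decrease $\tau$. If $|t|\ge2a$ and $\tau=0$, then $|\partial_re_\lambda|=\kappa|t|\ge3a/2$.

There remains the case $a/2\le|t|\le2a$. Here $q'(t)=2t/3$ and $|q(t)/t|\le2a$, so that

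$$\frac{\partial_re_\lambda}t\le-\kappa+2a+\frac23(1+2a+2a\kappa)\le-\frac1{12}+\frac{13a}3=-\frac1{25},$$

where we used $\kappa\ge\frac34$. Hence $|\partial_re_\lambda|\ge a/50$. $\square$

**Lemma 3.2.** *Let $I$ be $]0,1]$ or $[1,+\infty[$, and assume that $\int_I(s\omega(s))^{-1/2}ds<+\infty$. Then there is a positive $C^1$ function $p$ on $]0,+\infty[$ such that $\kappa\ge\frac34$, $1/p$ is integrable, and*

$$Kp(r)^2/r\le\omega(r/8)\qquad\text{for }r\in I.\tag{3.7}$$

*Proof.* Let $\psi$ be a positive, continuous, integrable function on $]0,+\infty[$ which equals $(s\,\omega(s/16))^{-1/2}$ on $I\cup2I$. Define $p$ by

$$\frac1{p(r)}:=2\sqrt K\,r^{-3/4}\int_r^{+\infty}s^{-1/4}\psi(s)\,ds .$$

Then $r^{-3/4}p(r)$ is increasing, so $\kappa\ge\frac34$. By Tonelli's theorem, $\int_0^\infty1/p=8\sqrt K\int_0^\infty\psi$. For $r\in I$, integrating only over $[r,2r]$ gives $1/p(r)\ge2^{1/4}\sqrt K\,(r\,\omega(r/8))^{-1/2}$, which implies (3.7). $\square$

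**Proposition 3.3.** *Assume that* (KO) *fails. Then there are two regular homotopies of locally Lipschitz functions on $\mathbb R^2$, each satisfying*

$$f_\lambda(0)=0,\qquad|\nabla f_\lambda|\ge\sigma_0\ \text{ on }\mathbb R^2\setminus\{0\},\qquad f_0(x)\ge\frac{|x|}8,\qquad\inf_{\mathbb R^2}f_\lambda=-\infty\ \text{ for }\lambda>0 .$$

*The first is quadratic in $\lambda$, with $0\le\ddot f_\lambda(x)\le\omega(1+|x|)$. The second satisfies $0\le\ddot f_\lambda(x)\le\omega(1+|f_\lambda(x)|)$.*

*Proof.* Take $p$ from Lemma 3.2 with $I=[1,+\infty[$. Modify it on $]0,1[$ by prescribing there a continuous $\kappa\ge\frac34$ which matches the given one at $r=1$ and equals $2$ near $0$. Since $p(r)^2/r$ is increasing, we have

$$Kp(r)^2/r\le\omega(1+r/8)\qquad\text{for all }r>0.\tag{3.8}$$

Set $\gamma(r):=\int_r^\infty1/p$ and $f_\lambda:=e_\lambda$, with $q=q_1$ for the first homotopy and $q=q_2$ for the second. The bounds on $\ddot f_\lambda$ follow from (3.5), (3.6) and (3.8). The slope bound is Lemma 3.1.

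Near $r=0$ we have $p(r)=c_1r^2$ and $t=c_1r(\lambda-c_2)-1$, for some constants $c_1,c_2$. Thus, in each quadrant, the components (3.4) are continuous functions of $(r,\tau,\lambda)$ up to $r=0$. As $f_\lambda$ is continuous, it is Lipschitz on discs, and (h.1) holds. Condition (h.2) is clear.

For $\lambda=0$ we have $t<0$, so $f_0\ge r/8$ by (3.2). Since $p$ is increasing, $r/(2p(r))\le\gamma(r/2)\to0$ as $r\to+\infty$. For $\lambda>0$ it follows that $t\to+\infty$, so $f_\lambda=r(1-t)\to-\infty$ along the ray $\tau=0$. $\square$

**Proposition 3.4.** *Assume that* (V) *fails. Then there is a regular homotopy of locally Lipschitz functions on $\mathbb R^2$, with $f_\lambda(0)=0$, such that:*

(a) *$|\nabla f_\lambda|$ is bounded away from $0$ on compact subsets of $\mathbb R^2\setminus\{0\}$, uniformly in $\lambda$;*

(b) *$0\le\ddot f_\lambda\le\omega(|f_\lambda|)$ on the unit disc;*

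(c) *$0$ is a local minimum point of $f_\lambda$ if and only if $\lambda<\frac12$.*

*Proof.* Take $q=q_2$, take $p$ from Lemma 3.2 with $I=\,]0,1]$, and set $\gamma(r):=\frac12-\int_0^r1/p$. Since $p(r)\le p(1)r^{3/4}$ for $r\le1$, the function $\varrho(r):=\sqrt{r+p(r)}$ is a $C^1$ diffeomorphism of $]0,+\infty[$. Define $f_\lambda(0):=0$ and

$$f_\lambda(y):=e_\lambda(x)\qquad\text{for }y=\varrho(|x|)\,x/|x| .$$

This change of variables is locally bi-Lipschitz away from $0$, so Lemma 3.1 gives (a). Since $|y|\le1$ implies $r\le1$, (b) follows from (3.5), (3.6) and (3.7).

The function $F$ is affine in $t$ on each of the half-lines $|t|\ge\frac34$. Hence $F_t$ and $F+(1-t)F_t$ are bounded, while $F$ and $F_\tau$ are $O(1+|t|)$. Also $r|t|=p\,|\lambda-\gamma|$ and $\kappa|t|=p'\,|\lambda-\gamma|$, where $\gamma$ is bounded. By (3.4) there is a constant $c$, independent of $\lambda$, with

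$$|e_\lambda|+|\partial_\tau e_\lambda|\le c(r+p)=c\varrho^2,\qquad|\partial_re_\lambda|\le c(1+p')=2c\varrho\varrho' .$$

Thus $f_\lambda$ is continuous, and its gradient in each quadrant is $O(|y|)$ uniformly in $\lambda$. This gradient is therefore jointly continuous in $(y,\lambda)$ on each closed quadrant. So $f_\lambda$ is locally Lipschitz and (h.1) holds. Again (h.2) is clear.

If $\lambda<\frac12$, then $t<0$ for small $r$, and $e_\lambda\ge r/8$ there. If $\lambda\ge\frac12$, then $t\ge\frac{p(r)}r\int_0^r1/p>1$, because $p$ is strictly increasing. In this case $e_\lambda=r(1-t)<0$ on the ray $\tau=0$. $\square$

## 4 Stability of Global and Local Minimum Points

We use the following two consequences of Ekeland's principle, proved in [5, Lemmas 2.4 and 2.3]. They are not affected by (1.1). Here $f$ is proper and lower semicontinuous on $X$.

(E.1) If $f$ is bounded below, $C$ is bounded, and $\inf_{[f\le b]\setminus C}|\nabla f|>0$ for all $b$, then every set $[f\le b]$ is bounded.

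(E.2) If $z\in\operatorname{dom}f$ minimizes $f$ on $B_{\rho_0}(z)$, and $\inf_{B_{\rho_0}(z)\setminus B_\rho(z)}|\nabla f|>0$ for all $0<\rho<\rho_0$, then $\inf\{f(x):d(x,z)=r\}>f(z)$ for all $0<r<\rho_0$.

Given the sets $C_\lambda$, we say that *global stability holds* if

$$\inf_Xf_0>-\infty\implies\inf_Xf_\lambda=\inf_{C_\lambda}f_\lambda>-\infty\quad\text{for every }\lambda\in[0,1[\,.$$

Bounds on $\ddot f_\lambda(x)$ are understood to hold for $\lambda\in[0,1[$ and $x\in\operatorname{dom}f_0$.

**Theorem 4.1.** *Let $\omega:[0,+\infty[\,\to[0,+\infty[$ be continuous, nondecreasing, and positive on $]0,+\infty[$. The following are equivalent.*

(a) *Condition* (KO) *holds.*

(b) *Global stability holds for every regular homotopy on a complete metric space which satisfies* (p.1), (p.2), *and*

$$\ddot f_\lambda(x)\le\omega(1+|f_\lambda(x)|).\tag{4.1}$$

(c) *Global stability holds for every regular homotopy on a complete metric space which satisfies* (p.1) *and, for some $x_0\in X$,*

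$$\inf_{\lambda}\ \inf_{X\setminus C_\lambda}|\nabla f_\lambda|>0,\qquad\ddot f_\lambda(x)\le\omega(1+d(x,x_0)).\tag{4.2}$$

*If* (KO) *fails, then* (b) *and* (c) *already fail for locally Lipschitz functions on $\mathbb R^2$ with $C_\lambda=\{0\}$, and* (c) *fails for a homotopy which is quadratic in $\lambda$.*

*Proof.* Proposition 3.3 gives the last assertion, so each of (b) and (c) implies (a).

Assume (KO), and consider a homotopy as in (b) or (c), with $f_0$ bounded below. In both cases (p.2) holds. Fix $\lambda<T<1$ and $x\in\operatorname{dom}f_0$. We apply Section 2 with $\Omega:=X$ and with a closed ball $D$ containing $x$ and all the sets $C_\mu$, $\mu\le T$. Then (2.1) holds. Choose $m$ as in (2.2), and set $u:=v+m$. By (E.1), every sublevel set of $f_0$ lies in some member of $\mathcal U$, so $u(0)=+\infty$.

We claim that $u$ satisfies the assumption of Lemma 2.4 with

$$\theta(s):=\omega(c(1+s))$$

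for a suitable $c\ge1$. Let $u-\ell$ have a finite local minimum at $\mu\in\,]0,T[$. In case (b), Proposition 2.3 and (4.1) give

$$\ell''(\mu)\le\omega(1+|v(\mu)|)\le\omega(1+m+u(\mu)).$$

In case (c), the number $\sigma$ in (2.3) can be chosen independently of $\mu$. Then $R=1+(u(\mu)+1)/\sigma$, and Proposition 2.3 and (4.2) give

$$\ell''(\mu)\le\omega\Big(1+\sup_{y\in D}d(y,x_0)+R\Big).$$

This proves the claim.

Let $N>0$. For $s\ge1$, the quantity $N^2+4s\theta(s)$ is at most a constant times $s\,\omega(2cs)$. By (KO), the integral in (2.6) is therefore infinite, and Lemma 2.4 yields $u(\lambda)\ge N(T-\lambda)$. Since $N$ is arbitrary, $v(\lambda)=+\infty$.

Set $b:=f_\lambda(x)$, and choose $U\in\mathcal U$ with $f_\lambda>b$ on $\partial U$. The piece $U\cap[f_\lambda\le b]$ contains $x$. Applying Lemma 2.1 to it, with a constant smaller than the infimum in (p.2), we find $z\in C_\lambda$ with $f_\lambda(z)\le f_\lambda(x)$. As $x$ was arbitrary, $\inf_Xf_\lambda=\inf_{C_\lambda}f_\lambda$. This number is finite, because $f_0$ is bounded below and $g_\lambda$ is bounded on $C_\lambda$. $\square$

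**Remark 4.2.** (a) The function $\omega(s)=s\log^\alpha(e+s)$, $\alpha\ge0$, satisfies (KO) exactly when $\alpha\le2$. Consider $f_\lambda=f_0+\lambda g+\lambda^2k$, with $g$ and $k$ Lipschitz on bounded sets, under (p.1) and the slope condition in (4.2). Global stability holds if $k(x)\le d(x,x_0)\log^2d(x,x_0)$ far from $x_0$, whatever the growth of $f_0$ and $g$. No larger power of the logarithm is admissible. If $k=0$, then (p.1) and (p.2) suffice.

(b) In the positive results, (h.2) serves only to estimate the left-hand side of (2.5). If instead each $\lambda\mapsto g_\lambda(x)$ is concave, then (2.5) gives $\ell''(\mu)\le0$. Global stability then follows from (h.1), (p.1) and (p.2). Example (1.1) is concave in $\lambda$, so in this statement the Lipschitz norm in (h.1) cannot be replaced by the supremum norm.

(c) In [5, Theorem 4.3], the sets $C_\lambda$ are the neighborhoods $B_\rho(K_\lambda)$, $\rho>0$, of the set $K_\lambda$ where the weak slope of $f_\lambda$ vanishes. The conclusion is that points $z_\lambda\in K_\lambda$ with $f_\lambda(z_\lambda)=\lim_{\rho\to0}\inf_{B_\rho(K_\lambda)}f_\lambda$ are global minimum points if $z_0$ is one. For regular homotopies satisfying (4.1) and (KO), this follows from Theorem 4.1 by letting $\rho\to0$.

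Condition (KO) is necessary here too. Add to either homotopy of Proposition 3.3 the lower semicontinuous function $\chi$ which equals $+\infty$ for $x_2<0$, equals $1$ for $x_2\ge0$, $x_1>0$, and vanishes elsewhere. The homotopy stays regular. Its bound on $\ddot f_\lambda$ is preserved, by (3.6) in the second case. The origin is a local minimum point for all $\lambda$, and a global one only for $\lambda=0$.

Let $x\ne0$ lie in the domain. The points $(y,\xi)$ of the epigraph near $(x,e_\lambda(x)+\chi(x))$ satisfy $\chi(y)=\chi(x)$. For a short time $s$, the unit speed motion chosen at $x$ in the proof of Lemma 3.1 keeps all these points $y$ in $\{\chi=\chi(x)\}$, where $e_\lambda$ is $C^1$ near $x$. It therefore brings their values to at most $\xi-\sigma_0s/2$. By the definition in [2], the weak slope at $x$, and hence the strong slope, is at least $\sigma_0/2$. Thus $K_\lambda=\{0\}$, and all the assumptions of [5, Theorem 4.3] hold while its conclusion fails.

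The same inequality for the depth applies to local minimum points. We normalize their value to be $0$.

**Theorem 4.3.** *Let $\omega$ be as in Theorem 4.1. The following are equivalent.*

(a) *Condition* (V) *holds.*

(b) *Let $(f_\lambda)$ be any regular homotopy on a complete metric space $X$, and let $z\in X$ and $\rho_0>0$ be such that, for every $\lambda\in[0,1[$,*

$$f_\lambda(z)=0,\qquad\ddot f_\lambda\le\omega(|f_\lambda|)\ \text{ on }B_{\rho_0}(z),\tag{4.3}$$

$$\inf_{B_{\rho_0}(z)\setminus B_\rho(z)}|\nabla f_\lambda|>0\qquad\text{for all }0<\rho<\rho_0.\tag{4.4}$$

*If $z$ is a local minimum point of $f_0$, then it is a local minimum point of every $f_\lambda$.*

*If* (V) *holds, then in* (b), *for each $T'<1$, the point $z$ minimizes all the functions $f_\lambda$, $\lambda\le T'$, on a common ball. If* (V) *fails, then* (b) *already fails for locally Lipschitz functions on $\mathbb R^2$.*

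*Proof.* The last assertion is Proposition 3.4. Assume (V), and let $(f_\lambda)$ and $z$ be as in (b), with $z$ a local minimum point of $f_0$. Decreasing $\rho_0$, we may suppose that $f_0\ge0$ on $\Omega:=B_{\rho_0}(z)$. By (E.2), there is $\delta>0$ such that $f_0(x)\ge\delta$ whenever $d(x,z)=\rho_0/2$. By (V) and monotone convergence, there are $N,m_0>0$ with

$$\int_0^\delta\frac{ds}{\sqrt{N^2+4s\,\omega(m_0+s)}}>1.\tag{4.5}$$

Fix $0\le T'<T<1$ and $0<m<\min\{m_0,N(T-T')\}$. The functions $g_\lambda$, $\lambda\le T$, vanish at $z$ and have a common Lipschitz constant on $\Omega$. Hence (2.2) holds with $U_0:=B_{2\rho}(z)$ for some $0<\rho<\rho_0/2$. We apply Section 2 with $D:=\bar B_\rho(z)$, noting that (4.4) implies (2.1). Since $B_{\rho_0/2}(z)\in\mathcal U$, we have $v(0)\ge\delta$.

By Proposition 2.3 and (4.3), the function $u:=v+m$ satisfies the assumption of Lemma 2.4 with $\theta(s):=\omega(m+s)$. Moreover, (4.5) implies (2.6). Therefore

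$$v(\lambda)\ge N(T-\lambda)-m>0\qquad\text{for all }\lambda\le T'.$$

For such a $\lambda$, choose $U\in\mathcal U$ with $f_\lambda>0$ on $\partial U$. Suppose that $b:=f_\lambda(x)<0$ for some $x\in U$. The piece $U\cap[f_\lambda\le b]$ is closed and does not contain $z$, so it lies at positive distance from $z$. By Lemma 2.1 it contains points of arbitrarily small slope, which contradicts (4.4). Thus $f_\lambda\ge0$ on $U$, and in particular on $\bar B_\rho(z)$. $\square$

**Remark 4.4.** In [4, 11], the common size of the potential wells is obtained by deformation, and [5, Remark 4.2] identifies this as the step separating the local problem from the global one. For regular homotopies satisfying (4.3), (4.4) and (V), Theorem 4.3 obtains it from Ekeland's principle alone.

Our positive results and those of [4, 11] do not contain one another. We assume more about the dependence on $\lambda$. On the other hand, we need neither continuity in $x$, nor connectedness of $X$, nor any bound on the weak slope.
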